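# Square-root weighting of experimental and observational studies in the integrative $R$-learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A small randomized controlled trial (RCT) and a large, possibly confounded observational study (OS) can be combined by minimizing one loss with separate penalties on the heterogeneous treatment effect (HTE) and the confounding function. The integrative $R$-learner of Wu and Yang (2022) gives every subject the same weight in this loss, as likelihood theory suggests. We ask what the weight should be once the penalties are taken into account. With $n$ subjects in the RCT and $m\ge n$ in the OS, the answer is that an OS subject should count for $\sqrt{n/m}$ of an RCT subject. We establish this in three ways. First, in the Gaussian sequence model, this weight is within a constant factor of the best weight for every pair of diagonal quadratic penalties, under a mild condition on the HTE penalty alone. Second, with random covariates, covariate shift and estimated nuisance functions, it yields minimax rates for smooth and for sparse functions, for every ratio $m/n$. Third, we find the exact order of the optimally tuned error as a function of the weight, and no other rule based on the sample sizes shares this property. In particular, equal weighting with Sobolev penalties is minimax for all $m$ if and only if the smoothness of the HTE is at least the number of covariates.

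**Keywords:** Causal inference; Data integration; Double penalization; Hidden confounding; Minimax rate

## 1. Introduction

An RCT identifies the HTE $\tau$ but is often too small to estimate it well. An OS can be far larger, but it identifies only $\tau+c$, where the confounding function $c$ is unknown. The integrative $R$-learner (Wu and Yang, 2022) estimates both functions from a pooled version of the $R$-loss (Nie and Wager, 2021). Each function has its own penalty, so that a simple $c$ can be learned from the RCT while the detail in $\tau$ is learned from the OS.

The pooled loss averages over all subjects, and so gives the OS $m/n$ times the weight of the RCT. There seems to be no reason to change this. The bias of the OS is already in the model, and under homoscedastic Gaussian errors the loss is the negative log-likelihood. However, the OS cannot distinguish $(\tau,c)$ from $(\tau+u,c-u)$. In these directions the RCT alone must resist a penalty that was scaled to the whole sample. We are therefore led to ask: *how should the two studies be weighted in a doubly penalized loss, and does the answer depend on the penalties?*

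We show that one rule serves a wide range of penalties: weight each study's average loss by the square root of its size. The rule uses no knowledge of smoothness, sparsity or the strength of confounding.

*Related work*. Efficiency results for double penalization (Wu and Yang, 2022; Cheng et al., 2023; Ye et al., 2025) rest on selection consistency, after which the penalties drop out of the analysis. Our question concerns the bias that they leave in finite samples. Similar objectives appear in the data shared lasso (Gross and Tibshirani, 2016). The error bound of Asiaee et al. (2018) for its constrained form carries a factor $(n+m)/n$.

Optimal rates for unbalanced samples have been obtained by changing the procedure. One can fit the large sample first and then correct the fit, as Kallus et al. (2018) do. Bastani (2021) and Li et al. (2022) analyze this approach for sparse models, and Lin and Reimherr (2024) for smooth ones. One can also add a debiasing step to the joint fit (He et al., 2024), or constrain its gradients (Li et al., 2024). The minimax rates below are thus not new. Our contributions are the optimality of one weight across penalties, the exact cost of other weights, and the fact that the reweighted objective needs no further step or constraint.

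Discounting a biased sample is itself an old idea (Ibrahim and Chen, 2000; see also Yang et al., 2025). There the discount controls an unmodeled bias, and its best value depends on that bias. Here the bias is modeled, and the discount depends only on $m/n$. Two proof ideas are adapted from earlier work. A second comparison that perturbs only the simpler component was used by van de Geer and Muro (2015) for additive models. Lower bounds through local minimizers of separable penalties were developed by Zhang et al. (2017).

Section 2 gives the setup and Section 3 the weighted learner. Section 4 establishes its guarantees, Section 5 treats other weights, and Section 6 discusses limitations. The appendices contain all proofs.

## 2. Data sources and assumptions

We observe covariates $X$, a binary treatment $A$ and an outcome $Y$ in two independent i.i.d. samples. The RCT ($S=1$) has index set $\mathcal I_n$, and the OS ($S=0$) has index set $\mathcal I_m$, with $m\ge n$. Let $e=P(A=1\mid X,S)$ and $\mu=\mathbb E(Y\mid X,S)$. We use the identification conditions of Wu and Yang (2022).

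**Assumption 1** *$Y=Y(A)$; $e$ is bounded away from $0$ and $1$; treatment is ignorable given $X$ in the RCT; and $\mathbb E\{Y(1)-Y(0)\mid X,S\}=\tau(X)$.*

Let $\omega(X)=\mathbb E(Y\mid X,A=1,S=0)-\mathbb E(Y\mid X,A=0,S=0)$ and $c=\omega-\tau$. Equation (4) of Wu and Yang (2022) states that
$$Y-\mu=\{\tau(X)+(1-S)c(X)\}(A-e)+\epsilon,\qquad \mathbb E(\epsilon\mid X,A,S)=0 .$$

We take $\hat e$ and $\hat\mu$ to be fitted on separate data, and we condition on them. Define
$$\tilde A=A-\hat e,\qquad \tilde Y=Y-\hat\mu,\qquad V=\tilde A\big[\tilde Y-\tilde A\{\tau(X)+(1-S)c(X)\}\big].$$
Direct expansion gives $\mathbb E(V\mid X,S=0)=(e-\hat e)\{\mu-\hat\mu-\omega(e-\hat e)\}$.

**Assumption 2** *For a constant $K$: (a) $0\le\hat e\le1$, and $\hat e=e$ in the RCT; (b) given $(X,S)$, $V$ has sub-Gaussian norm at most $K$; (c) $\mathbb E\{|\mathbb E(V\mid X,S)|\mid S=0\}\le Km^{-1/2}$.*

Part (a) implies $\mathbb E(V\mid X,S=1)=0$. Part (c) holds if $\omega$ is bounded and both nuisance functions have $L^2$ error $O(m^{-1/4})$ in the OS. Throughout, $\lesssim$ and $\asymp$ hide constants that do not depend on sample sizes, weights, tuning parameters, sparsity levels or the number of basis functions.

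## 3. The square-root weighted integrative $R$-learner

### 3.1. Formulation of the weighted loss

For $k\in\{n,m\}$, let $L_k(f)=(2k)^{-1}\sum_{i\in\mathcal I_k}\{\tilde Y_i-\tilde A_if(X_i)\}^2$. Given a weight $w>0$, define
$$(\hat\tau,\hat c)\in\operatorname*{argmin}_{t,g}\ \big\{L_n(t)+wL_m(t+g)+\Lambda_\tau(t)+\Lambda_c(g)\big\}.\tag{1}$$
The original learner has $w=m/n$. We propose
$$w_*=\sqrt{m/n},$$
which amounts to giving each OS subject the case weight $\sqrt{n/m}$.

The following informal argument motivates the choice. The noise in the gradient with respect to $t$ has order $\lambda=n^{-1/2}+wm^{-1/2}$, and $\Lambda_\tau$ must be scaled to suppress it. In directions $(u,0)$ the loss has curvature about $w$, so the error is about $\lambda/w$. This matches the precision of the OS only if $w\gtrsim w_*$. In directions $(u,-u)$ the curvature is one, so the error is about $\lambda$. This matches the precision of the RCT only if $w\lesssim w_*$.

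### 3.2. The Gaussian model

We compare weights in the model
$$y_j=\tau_j+\xi_j/\sqrt n,\qquad y'_j=\tau_j+c_j+\xi'_j/\sqrt m,\tag{2}$$
where all $\xi_j,\xi'_j$ are independent standard normal. Coordinate $j$ contributes $\frac12(y_j-t_j)^2+\frac w2(y'_j-t_j-g_j)^2$ to the loss.

With finitely many coordinates, this is exactly the series version of (1) in an orthogonal design. To see this, let $U$ be a hidden fair coin. Set $A=U$ in the OS, randomize $A$ fairly in the RCT, and let
$$Y(1),Y(0)=\pm\tfrac12\tau(X)+(1-S)(U-\tfrac12)c(X)+\epsilon,\qquad\epsilon\sim\mathcal N(0,1).$$
Then $e=1/2$ and $\mu=0$. If these are known and the basis vector $\phi$ satisfies $k^{-1}\sum_{\mathcal I_k}\phi(X_i)\phi(X_i)^{\mathsf T}=4I$ in both studies, the two least squares coefficient vectors follow (2).

Lower bounds for arbitrary estimators come from two submodels. Taking $c=0$ gives a one-sample problem of size $n+m$, and taking $c=-\tau$ makes the OS uninformative. The classical one-sample bounds (Stone, 1982; Raskutti et al., 2011; Johnstone, 2019) then show that the worst-case squared error is at least of order
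$$\mathsf M_{\rm smooth}=m^{-\frac{2a}{2a+1}}+n^{-\frac{2b}{2b+1}},\qquad \mathsf M_{\rm sparse}=\Big(\frac{s_\tau}m+\frac{s_c}n\Big)\log D.\tag{3}$$
In the first case there are $d$ covariates, and $\tau,c$ have Sobolev smoothness $ad<bd$. In the second, $\tau$ and $c$ use $s_\tau$ and $s_c$ of $D$ basis functions, with $s_c\le s_\tau\le D^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

## 4. Theoretical analysis

### 4.1. Optimality among all weights

In model (2), let $(a_j)$ and $(b_j)$ be arbitrary positive sequences, and consider
$$\Lambda_\tau(t)=\frac{\lambda_\tau}2\sum_ja_jt_j^2,\qquad\Lambda_c(g)=\frac{\lambda_c}2\sum_jb_jg_j^2.\tag{4}$$
Examples are the penalties of any two strictly positive translation-invariant kernel operators on a torus. Let $\Theta=\{(\tau,c):\sum a_j\tau_j^2\le1,\ \sum b_jc_j^2\le1\}$ and
$$\mathcal R(w)=\inf_{\lambda_\tau,\lambda_c\ge0}\ \sup_\Theta\ \mathbb E\|\hat\tau-\tau\|^2,\qquad \mathcal R_0=\inf\Big\{r>0:\sum_j(1+ra_j)^{-2}\le mr\Big\}.$$
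The quantity $\mathcal R_0$ is the usual rate of ridge regression with $m$ unconfounded observations.

**Theorem 1** *There is an absolute constant $C$ such that, for all positive sequences $(a_j),(b_j)$ and all $m\ge n$,*
$$\mathcal R(w_*)\le C\Big\{\inf_{w>0}\mathcal R(w)+\mathcal R_0\Big\}.$$
*Suppose further that some $a_j\le1$, and that for some $K\ge1$,*
$$\sum_j(1+ta_j)^{-2}\le K\big(1+\#\{j:ta_j\le1\}\big)\quad\text{for all }t>0.\tag{5}$$
*Then $\mathcal R(w_*)\le 15CK\inf_{w>0}\mathcal R(w)$.*

Condition (5) holds for $a_j\asymp j^{2a}$ with $a>1/4$, and for exponentially growing $a_j$. Nothing is assumed about $(b_j)$. In particular, the confounding function need not be simpler than the HTE, and the two penalties may order the coordinates differently. Whenever some weight makes the learner rate optimal, $w_*$ does too.

The proof in Appendix A starts from any weight and tuning with risk $r$. It moves the weight to $w_*$, caps $\lambda_\tau$ at $w_*r$ and caps $\lambda_c$ at $\min(w,w_*)r$. A comparison in each coordinate then controls both biases and the variance.

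### 4.2. Random designs and estimated nuisance functions

We return to the setting of Section 2. Let $t$ range over a linear space $\mathcal H_\tau\ni\tau$ with a norm $\|\cdot\|$, and $g$ over a subspace $\mathcal H_c\ni c$. Define
$$\|u\|_k^2=k^{-1}\sum_{i\in\mathcal I_k}\tilde A_i^2u(X_i)^2,\qquad Z_k(u)=k^{-1}\sum_{i\in\mathcal I_k}V_iu(X_i).$$
The next result is deterministic. Inequalities involving $\Lambda_c$ are required on $\mathcal H_c$, and the others on $\mathcal H_\tau$.

**Theorem 2** *Let $\Lambda_\tau,\Lambda_c$ be seminorms, let $w,K\ge1$, and let $0<\varrho\le r\le\sqrt w\varrho$. Suppose that for all $u$:*

*(C1)* $|Z_n(u)+wZ_m(u)|\le w\varrho\|u\|+\frac12\Lambda_\tau(u)$ *and* $|Z_n(u)|\le r\|u\|+\frac14\Lambda_c(u)$;

*(C2)* $\Lambda_\tau(\tau)+\Lambda_\tau(u)-\Lambda_\tau(\tau+u)\le w\varrho(\varrho+\|u\|)$ *and* $\Lambda_c(c)+\Lambda_c(u)-\Lambda_c(c+u)\le r(r+\|u\|)$;

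*(C3)* $\Lambda_\tau(u)\le r\|u\|+\frac12\Lambda_c(u)$;

*(C4)* $\|u\|\le K\|u\|_m+\dfrac{\Lambda_\tau(u)}{16w\varrho}$, $\ \|u\|\le K\|u\|_n+\dfrac{\Lambda_c(u)}{24r}$, *and* $\|u\|_n\le K\|u\|_m+\dfrac{r\Lambda_\tau(u)}{24Kw\varrho^2}$.

*Then every solution of (1) satisfies $\|\hat\tau-\tau\|+\|\hat c-c\|\le C_Kr$, where $C_K$ depends only on $K$.*

Conditions (C1), (C2) and (C4) are noise, structure and design conditions of the kind used for one sample. Condition (C3) couples the two penalties. The proof in Appendix B has two steps:

a) Comparison with $(\tau,c)$ gives a sharp bound for $\hat\tau+\hat c$, though not for either term.

b) Comparison with $(\hat\tau+\hat c-c,\ c)$ cancels the OS loss, and (C3) then gives a sharp bound for $\hat c$.

Appendix C verifies the conditions in two settings. The covariate distributions of the two studies may differ in both. We write $\|\cdot\|_{(a)}$ for the norm of the Sobolev space $H^{ad}([0,1]^d)$.

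**Corollary 3** *Let Assumptions 1–2 hold, and let $X$ have a density on $[0,1]^d$ bounded above and away from zero in each study. Let $1/2<a<b$, $\|\tau\|_{(a)}\le1$ and $\|c\|_{(b)}\le1$. Take $w=w_*$, $\Lambda_\tau=\lambda_\tau\|\cdot\|_{(a)}$ and $\Lambda_c=\lambda_c\|\cdot\|_{(b)}$, where*
$$\lambda_\tau=\max\big(w_*m^{-\frac{2a}{2a+1}},\,n^{-\frac{2b}{2b+1}}\big),\qquad\lambda_c=\max\big(m^{-\frac{2a}{2a+1}},\,n^{-\frac{2b}{2b+1}}\big).$$
*Then $\|\hat\tau-\tau\|_{L^2}^2=O_p(\mathsf M_{\rm smooth})$ as $n\to\infty$, uniformly in $m\ge n$.*

For series models we identify a function with its coefficient vector, with Euclidean norm $\|\cdot\|$ and $\ell_1$ norm $|\cdot|_1$.

**Corollary 4** *Let Assumptions 1–2 hold. In each study, let $\phi(X)\in\mathbb R^D$ have bounded entries, bounded sub-Gaussian norm, and a second moment matrix with eigenvalues bounded away from zero. Suppose that $\tau$ has at most $s_\tau\ge1$ nonzero coefficients, and that $c$ has $\ell_1$ norm at most $h$ outside some set of $s_c$ coefficients. For $w\ge1$ and a sufficiently large constant $C_0$, take*
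$$\Lambda_\tau=\lambda|\cdot|_1,\qquad\Lambda_c=2\lambda|\cdot|_1,\qquad\lambda=C_0\sqrt{\log D}\,(n^{-1/2}+wm^{-1/2}).$$
*If $D\to\infty$, $s_\tau\log D=o(n)$ and the following rate tends to zero, then*
$$\|\hat\tau-\tau\|^2=O_p\big\{\lambda^2(s_c+s_\tau/w^2)+\lambda h\big\}.$$
*At $w=w_*$ the rate is $\mathsf M_{\rm sparse}+h\sqrt{\log D/n}$.*

For $s_c=0$, this is the single-source rate that He et al. (2024, Theorem 2) obtain with a second regression and a choice of tuning that depends on $h$ and $s_\tau$. Here one lasso suffices, and its tuning parameter has the same order as in an analysis of the RCT alone.

## 5. Other weights

We now determine the cost of any weight $w\ge1$ in model (2). Let
$$v=\frac1m+\frac1{w^2n},$$
which is the order of the variance of $(y_j+wy'_j)/(1+w)$. Both lower bounds hold simultaneously for all tuning parameters, so they cover cross-validation and any other data-driven choice.

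### 5.1. Smoothness penalties

**Theorem 5** *Use (4) with $a_j=j^{2a}$ and $b_j=j^{2b}$ for $j\ge1$, where $1/4<a<b$. For $w\ge1$, define*
$$\mathsf T(w)=\min\Big\{n^{-\frac{2a}{2a+1}},\ \ n^{-\frac{2b}{2b+1}}+v^{\frac{2a}{2a+1}}+\big(w^2v^{4a}\big)^{\frac b{4ab+a+b}}\Big\}.$$
*Then $\mathcal R(w)\lesssim\mathsf T(w)$. Conversely, there is $(\tau,c)\in\Theta$, depending on $(n,m,w)$, such that with probability tending to one as $n\to\infty$, uniformly in $m$ and $w$,*
$$\inf_{\lambda_\tau,\lambda_c\in[0,\infty]}\|\hat\tau-\tau\|^2\gtrsim\mathsf T(w).$$

The last term in $\mathsf T(w)$ arises because $\Lambda_\tau$ shrinks the low frequencies, which only the RCT identifies. Penalizing the norms instead of their squares gives the same normal equations with data-dependent tuning, so the lower bound also covers the penalties of Corollary 3.

**Corollary 6** *In this model, the optimally tuned learner with $w=(m/n)^\theta$, $\theta\ge0$, attains $\mathsf M_{\rm smooth}$ for all $m\ge n$ if and only if*
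$$\tfrac12\le\theta\le a.$$
*Otherwise it loses a positive power of $n$ for some $m$.*

Both results are proved in Appendix D. Equal weighting has $\theta=1$ and therefore requires smoothness at least $d$. It fails, for example, for a second-order Sobolev penalty on three covariates, where $a=2/3$. The exponent $\theta=1/2$ is the only one that works throughout the reproducing kernel range $a>1/2$.

### 5.2. Sparsity penalties

Call a penalty *folded concave* if it has the form $\sum_jP(|t_j|)$, where $P$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $P(0)=0$. This class contains the lasso and the SCAD penalty used by Wu and Yang (2022).

**Theorem 7** *Consider (2) with $D$ coordinates. Fix $\varepsilon\in(0,1)$, and suppose that $1\le s_c\le s_\tau/3$, $s_\tau m/n\le D^{1-\varepsilon}$ and $w\ge1$. Define*
$$\mathsf S(w)=\min\big\{s_\tau/n,\ (s_\tau+w^2s_c)v\big\}\log D.$$
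*There is an $s_\tau$-sparse $\tau$ and an $s_c$-sparse $c$ for which the following holds with probability tending to one as $D\to\infty$. For every pair of folded concave penalties, (1) has a local minimizer with $\|\hat\tau-\tau\|^2\gtrsim\mathsf S(w)$. Conversely, for every such sparse pair, suitably tuned lasso penalties give $\|\hat\tau-\tau\|^2=O_p\{\mathsf S(w)\}$.*

The proof is in Appendix E. For the lasso the local minimizer is unique, so $\mathsf S(w)$ is its exact rate. When $s_\tau/s_c=m/n$,
$$\frac{\mathsf S(w)}{\mathsf M_{\rm sparse}}\asymp\min\Big\{\frac mn,\ \Big(\frac w{w_*}+\frac{w_*}w\Big)^2\Big\}.$$
Hence, as $m/n\to\infty$, a weight $w\ge1$ that depends only on the sample sizes is rate optimal at all sparsity levels if and only if $w\asymp w_*$.

Table 1 compares three choices. Under equal weighting, the gain from the OS first grows with $m$ and then disappears.

Table 1: Order of the reduction in squared error relative to the RCT alone under Theorem 7, with $\rho=m/n$ and $k=s_\tau/s_c$.

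| Weight | $\rho\le\sqrt k$ | $\sqrt k\le\rho\le k$ | $\rho\ge k$ |
|---|---|---|---|
| Studies equal, $w=1$ | $1$ | $1$ | $1$ |
| Subjects equal, $w=\rho$ | $\rho$ | $k/\rho$ | $1$ |
| Square root, $w=\sqrt\rho$ (minimax) | $\rho$ | $\rho$ | $k$ |

## 6. Discussion

Once both functions are penalized, the weight should equalize the noise that the two studies contribute to the gradient. This does not contradict the efficiency theorem of Wu and Yang (2022), which concerns a fixed parameter after correct selection. Our least favorable parameters change with the sample sizes.

The results have limits. The comparisons between weights are proved in the Gaussian model, and they concern orders rather than constants. For nonconvex penalties, Theorem 7 does not exclude a good global minimizer. The tuning in Corollary 3 uses the smoothness, although the weight does not. We report no experiments.

Some alignment between the penalties is also needed. Suppose that in (2) they constrain $\tau$ and $c$ to two lines at an angle $\varphi$. The variance of $\hat\tau$ is then $(1/n+w^2\sin^2\varphi/m)/(1+w\sin^2\varphi)^2$. If $\sin^2\varphi=1/w_*$, this is at least $1/(4n)$ at $w=w_*$, but equals $1/\{n(1+w_*)\}$ at $w=m/n$. The best weight for such nearly collinear models, and the weights for several OSs, remain to be studied in general.

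# Supplementary Material

## Outline of the appendices

- Appendix A proves Theorem 1.
- Appendix B proves Theorem 2.
- Appendix C proves Corollaries 3 and 4.
- Appendix D proves Theorem 5 and Corollary 6.
- Appendix E proves Theorem 7.

## Appendix A. Proof of Theorem 1

We first compute the estimator. Define
$$\alpha_j=\lambda_\tau a_j,\quad\beta_j=\lambda_cb_j,\quad x_j=\frac{w\beta_j}{w+\beta_j},\quad\Delta_j=1+x_j+\alpha_j,\quad(p_j,q_j,z_j)=\frac{(1,x_j,\alpha_j)}{\Delta_j}.$$
Note that $p_j+q_j+z_j=1$ and $\frac12\min(w,\beta_j)\le x_j\le\min(w,\beta_j)$.

**Lemma 8** *With the penalties (4),*
$$\hat\tau_j-\tau_j=-z_j\tau_j+q_jc_j+p_j\xi_j/\sqrt n+q_j\xi'_j/\sqrt m.\tag{S1}$$
*The worst-case risk over $\Theta$ lies between $\tilde{\mathcal R}$ and $5\tilde{\mathcal R}$, where*
$$\tilde{\mathcal R}=\max\Big\{\sup_j\frac{z_j^2}{a_j},\ \sup_j\frac{q_j^2}{b_j},\ \sum_j\Big(\frac{p_j^2}n+\frac{q_j^2}m\Big)\Big\}.$$

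**Proof** Minimizing over $g_j$ leaves $\frac12\{(y_j-t_j)^2+x_j(y'_j-t_j)^2+\alpha_jt_j^2\}$. Hence $\hat\tau_j=p_jy_j+q_jy'_j$, which gives (S1). The last entry in the maximum is the total variance. The first two are the largest squared biases when $c=0$ and when $\tau=0$. By the triangle inequality, the squared bias never exceeds $4\tilde{\mathcal R}$. ∎

**Proof of Theorem 1:** Fix $(w,\lambda_\tau,\lambda_c)$ and any finite $r>\max(\tilde{\mathcal R},\mathcal R_0)$. Use the weight $w_*$ with
$$\lambda_\tau^*=\min(\lambda_\tau,w_*r),\qquad\lambda_c^*=\min(\lambda_c,wr,w_*r).$$
Stars denote the resulting quantities. We claim that for every $j$,
$$\Delta_j^*\ge\tfrac1{54}\min(\Delta_j,\ w_*+\alpha_j^*).\tag{S2}$$

If $\max(\alpha_j^*,x_j^*)\ge w_*/18$, then $19\Delta_j^*\ge w_*+\alpha^*_j$ and (S2) holds. Suppose instead that both are below $w_*/18$. One of $p_j,z_j,q_j$ is at least $1/3$.

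a) If $p_j\ge1/3$, then $\Delta_j\le3\le3\Delta^*_j$.

b) If $z_j\ge1/3$, then $ra_j\ge z_j^2\ge1/9$. Since $\alpha_j^*=\min(\alpha_j,w_*ra_j)<w_*/18$, we have $\alpha_j^*=\alpha_j\ge\Delta_j/3$.

c) If $q_j\ge1/3$, then $rb_j\ge1/9$. Thus $x_j^*\ge\frac12\min(\beta_j,w/9,w_*/9)\ge\min(x_j,w_*)/18$. Since $x_j^*<w_*/18$, we have $x_j^*\ge x_j/18\ge\Delta_j/54$.

This proves (S2). We now bound the three entries of $\tilde{\mathcal R}^*$. First,
$$z_j^*\le54\max\Big\{z_j,\ \frac{ra_j}{1+ra_j}\Big\}\le54\sqrt{ra_j}.$$

Second, if $rb_j\le1$, then $x_j^*\le\beta_j^*\le\min(\beta_j,w)\le2x_j$, and also $x_j^*\le w_*rb_j$. Therefore $q_j^*\le54\max(2q_j,rb_j)\le108\sqrt{rb_j}$. The last bound is trivial when $rb_j>1$.

Third, since $w_*\ge1$, we have $(w_*+x_j)(w_*+\alpha_j)\ge w_*\Delta_j$. Equivalently, $1/(w_*+\alpha_j)\le p_j+q_j/w_*$. Also $w_*+\alpha_j^*=\min\{w_*+\alpha_j,\ w_*(1+ra_j)\}$, so (S2) gives
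$$p_j^*\le54\max\Big\{p_j+\frac{q_j}{w_*},\ \frac1{w_*(1+ra_j)}\Big\}.$$
Using $q_j^*\le w_*p_j^*$ and $nw_*^2=m$,
$$\sum_j\Big(\frac{p_j^{*2}}n+\frac{q_j^{*2}}m\Big)\le\frac2n\sum_jp_j^{*2}\le2\cdot54^2\Big\{2\tilde{\mathcal R}+\frac1m\sum_j(1+ra_j)^{-2}\Big\}\le6\cdot54^2r.$$
Lemma 8 now gives the first assertion.

For the second, put $r=\tilde{\mathcal R}$, so that $\sum_j(p_j^2+q_j^2)\le mr$. At an index with $a_j\le1$, we have $1\le3(p_j^2+q_j^2+z_j^2)\le6mr$. At every index with $4ra_j\le1$, we have $z_j\le1/2$ and hence $p_j^2+q_j^2\ge1/8$. There are thus at most $8mr$ such indices. By (5), $\sum_j(1+4ra_j)^{-2}\le14Kmr$. The sum decreases when $4r$ is replaced by $14Kr$, so $\mathcal R_0\le14K\tilde{\mathcal R}$. Taking the infimum over weights and tunings completes the proof. ∎

## Appendix B. Proof of Theorem 2

Let $\delta=\hat\tau-\tau$, $\gamma=\hat c-c$ and $\eta=\delta+\gamma$. Expanding the squares gives
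$$L_n(\tau+u)-L_n(\tau)=\tfrac12\|u\|_n^2-Z_n(u),\qquad L_m(\omega+u)-L_m(\omega)=\tfrac12\|u\|_m^2-Z_m(u).$$
Both comparisons will involve
$$G=-Z_n(\gamma)+\Lambda_\tau(\gamma)+\Lambda_c(c)-\Lambda_c(c+\gamma).$$
By (C1)–(C3), $G\le r^2+3r\|\gamma\|-\frac14\Lambda_c(\gamma)$. The second part of (C4) then gives
$$G\le r^2+3Kr(\|\delta\|_n+\|\eta\|_n)-\tfrac18\Lambda_c(\gamma).\tag{S3}$$
We also use $\Lambda_\tau(\hat\tau)\ge\Lambda_\tau(\tau+\eta)-\Lambda_\tau(\gamma)$.

a) Comparing the objective at $(\hat\tau,\hat c)$ and at $(\tau,c)$, and applying (C1) and (C2),
$$\begin{aligned}\tfrac12\|\delta\|_n^2+\tfrac w2\|\eta\|_m^2&\le Z_n(\eta)+wZ_m(\eta)+\Lambda_\tau(\tau)-\Lambda_\tau(\tau+\eta)+G\\&\le w\varrho^2+2w\varrho\|\eta\|-\tfrac12\Lambda_\tau(\eta)+G.\end{aligned}$$
By (C4) and $r\le\sqrt w\varrho\le w\varrho$,
$$2w\varrho\|\eta\|\le2Kw\varrho\|\eta\|_m+\tfrac18\Lambda_\tau(\eta),\qquad3Kr\|\eta\|_n\le3K^2w\varrho\|\eta\|_m+\tfrac18\Lambda_\tau(\eta).$$
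Combining these with (S3),
$$\tfrac12\|\delta\|_n^2+\tfrac w2\|\eta\|_m^2+\tfrac14\Lambda_\tau(\eta)\le2w\varrho^2+5K^2w\varrho\|\eta\|_m+3K\sqrt w\varrho\|\delta\|_n.$$
Completing the squares yields $\|\eta\|_m\lesssim\varrho$ and $\Lambda_\tau(\eta)\lesssim w\varrho^2$. By (C4), $\|\eta\|\lesssim\varrho\le r$ and $\|\eta\|_n\lesssim r$.

b) The pair $(\tau+\eta,c)$ has the same OS loss as $(\hat\tau,\hat c)$. Comparing the objective at these two pairs gives
$$\tfrac12\|\delta\|_n^2\le\tfrac12\|\eta\|_n^2+G.$$
By (S3) and step a), $\|\delta\|_n\lesssim r$ and $\Lambda_c(\gamma)\lesssim r^2$. Hence $\|\gamma\|_n\lesssim r$, and (C4) gives $\|\gamma\|\lesssim r$. Finally, $\|\delta\|\le\|\eta\|+\|\gamma\|\lesssim r$. ∎

## Appendix C. Proofs of Corollaries 3 and 4

Both proofs use $e(1-e)\le\mathbb E(\tilde A^2\mid X,S)\le1$.

**Proof of Corollary 3:** Let $\|\cdot\|$ be the $L^2([0,1]^d)$ norm. Put $r_0^2=\lambda_c$ and $\varrho_0^2=\lambda_\tau/w_*$. Then
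$$m^{-\frac a{2a+1}}\le\varrho_0\le r_0\le\sqrt{w_*}\varrho_0,\qquad n^{-\frac b{2b+1}}\le r_0\le1.$$
We verify (C1)–(C4) with $(\varrho,r)=B(\varrho_0,r_0)$ for a large constant $B$. We use the standard Gagliardo–Nirenberg inequalities
$$\|u\|_\infty\lesssim\|u\|^{1-\frac1{2a}}\|u\|_{(a)}^{\frac1{2a}},\qquad\|u\|_{(a)}\lesssim\|u\|^{1-\frac ab}\|u\|_{(b)}^{\frac ab},\tag{S4}$$
the first of which also holds with $b$ in place of $a$.

*Condition (C1).* For $\ell>0$, consider the Hilbert norm $(\|u\|^2+\ell^2\|u\|_{(a)}^2)^{1/2}$. By (S4), point evaluations have dual norm $\lesssim\ell^{-1/(2a)}$. The functional $Z_k-\mathbb EZ_k$ is an average of $k$ independent centered elements of the dual space, so its expected squared norm is $\lesssim\ell^{-1/a}/k$. By Assumption 2, the squared norm of $\mathbb EZ_k$ obeys the same bound.

Markov's inequality therefore gives, with any prescribed probability below one and a constant $C$ free of $\ell$,
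$$|Z_k(u)|\le Ck^{-1/2}\ell^{-\frac1{2a}}(\|u\|+\ell\|u\|_{(a)})\quad\text{for all }u.$$
Apply this with $\ell=t\varrho_0$ in both studies, using $n^{-1/2}=w_*m^{-1/2}$. Apply its analogue for $b$ with $\ell=tr_0$ in the RCT. We obtain
$$|Z_n(u)|+w_*|Z_m(u)|\le2C\big\{t^{-\frac1{2a}}w_*\varrho_0\|u\|+t^{1-\frac1{2a}}\Lambda_\tau(u)\big\},$$
$$|Z_n(u)|\le C\big\{t^{-\frac1{2b}}r_0\|u\|+t^{1-\frac1{2b}}\Lambda_c(u)\big\}.$$
Choosing a small constant $t$ and then a large $B$ gives (C1).

*Condition (C2).* The left sides are at most $2\Lambda_\tau(\tau)\le2w_*\varrho_0^2$ and $2\Lambda_c(c)\le2r_0^2$.

*Condition (C3).* Put $r_\tau=m^{-a/(2a+1)}\le r_0$. Since $a>1/2$,
$$w_*r_\tau^2=n^{-1/2}r_\tau^{1-\frac1{2a}}\le r_0^{2-\frac{b-a}{2ab}}\le r_0^{1+\frac ab}.$$
Hence $\lambda_\tau\le r_0^{1+a/b}$. By (S4), $\|u\|_{(a)}\lesssim(tr_0)^{-a/b}(\|u\|+tr_0\|u\|_{(b)})$, so
$$\Lambda_\tau(u)\lesssim t^{-a/b}r_0\|u\|+t^{1-a/b}\Lambda_c(u).$$
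Again a small $t$ and a large $B$ suffice.

*Condition (C4).* We use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1, applied to both signs). Suppose that $W_i$ are independent centered symmetric matrices with $\|W_i\|\le U$ and $\sum\mathbb EW_i^2\preceq Q$. Then, for $x\ge\|Q\|^{1/2}+U/3$,
$$P\Big(\Big\|\sum W_i\Big\|>x\Big)\le8\frac{\operatorname{tr}Q}{\|Q\|}\exp\Big(-\frac{x^2/2}{\|Q\|+Ux/3}\Big).$$
It extends to separable Hilbert spaces through increasing finite-dimensional compressions.

In the study of size $k$, let $\ell_k=k^{-1/2}\log k$ and use the squared Hilbert norm $\mathbb E(\tilde A^2u^2)+\ell_k^2\|u\|_{(a)}^2$. Let $\psi_i$ represent $u\mapsto\tilde A_iu(X_i)$. Then $\|\psi_i\|^2\le L=C\ell_k^{-2}$, and $\Gamma=\mathbb E\psi_i\otimes\psi_i$ satisfies $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le L$.

Take $W_i=(\psi_i\otimes\psi_i-\Gamma)/k$, $U=L/k$, $x=1/2$ and $Q=(L/k)(\Gamma+\Pi)$, where $\Pi$ is a rank-one projection. For large $k$, the probability above is at most $8(L+1)e^{-k/(18L)}$, which tends to zero. On the complementary event,
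$$\|u\|\lesssim\|u\|_k+\ell_k\|u\|_{(a)},\qquad\|u\|_k\lesssim\|u\|+\ell_k\|u\|_{(a)}.$$
The three penalty terms in (C4) are fixed multiples of $\varrho_0\|u\|_{(a)}$, $r_0\|u\|_{(b)}$ and $r_0\|u\|_{(a)}$. Since $\ell_m=o(\varrho_0)$, $\ell_n=o(r_0)$ and $\|u\|_{(a)}\lesssim\|u\|_{(b)}$, (C4) holds for large $n$. Theorem 2 gives the result. ∎

**Proof of Corollary 4:** Set
$$r^2=16\lambda^2(s_c+s_\tau/w^2)+4\lambda h,\qquad\varrho^2=\max(4\lambda^2s_\tau/w^2,\ r^2/w).$$
Then $\varrho\le r\le\sqrt w\varrho$ and $r\to0$.

By Assumption 2, Hoeffding's inequality and a union bound, $\max_j|Z_k(\phi_j)|\lesssim\sqrt{\log D/k}$ with probability tending to one. This gives (C1) for large $C_0$. The inequality $|x|+|u|-|x+u|\le2\min(|x|,|u|)$ bounds the left sides of (C2) by $2\lambda\sqrt{s_\tau}\|u\|$ and $4\lambda(\sqrt{s_c}\|u\|+h)$, as required. Condition (C3) holds because $\Lambda_c=2\Lambda_\tau$.

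For (C4), we use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $M$ has $k$ independent isotropic rows of bounded sub-Gaussian norm, and $\zeta$ is a standard normal vector, then for any set $T$,
$$\mathbb E\sup_{u\in T}\big|\|Mu\|-\sqrt k\|u\|\big|\lesssim\mathbb E\sup_{u\in T}|\zeta^{\mathsf T}u|.$$
In the study of size $k$, let $\Sigma_k=\mathbb E(\tilde A^2\phi\phi^{\mathsf T})$, whose eigenvalues are bounded above and away from zero. Apply the inequality to the rows $\Sigma_k^{-1/2}\tilde A_i\phi(X_i)$ and to $T=\{\Sigma_k^{1/2}u:|u|_1\le1\}$. Uniformly in $u$,
$$\big|\|u\|_k-\|\Sigma_k^{1/2}u\|\big|\le O_p\big(\sqrt{\log D/k}\big)\,|u|_1.$$
It remains to compare this tolerance with the coefficients in (C4). We have
$$\frac\lambda{w\varrho}\gg\sqrt{\frac{\log D}m},\qquad\frac\lambda r\gg\sqrt{\frac{\log D}n},\qquad\frac{r\lambda}{w\varrho^2}\ge\min\Big(\frac1{\sqrt{s_\tau}},\frac\lambda r\Big)\gg\sqrt{\frac{\log D}n},$$
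because $\varrho\le r\to0$ and $s_\tau\log D=o(n)$. Theorem 2 gives the result. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6

We use the notation of Appendix A. Let $\mathsf T_1$ be the three-term sum in $\mathsf T(w)$.

**Upper bound.** Comparison with an integral gives $\sum_j(1+tj^{2a})^{-2}\lesssim t^{-1/(2a)}$, and likewise for $b$. By Lemma 8, the choice $\lambda_c=0$, $\lambda_\tau=n^{-2a/(2a+1)}$ has risk $\lesssim n^{-2a/(2a+1)}$.

Next take $r=\mathsf T_1$, $\lambda_c=r$ and $\lambda_\tau=\min\{wr,\ r^{(a+b)/(2b)}\}$. We have $q_j^2\le\beta_j=rb_j$. Since $\Delta_j\ge\frac12\min(1+\beta_j,\ w+\alpha_j)$ and $a_j=(\beta_j/r)^{a/b}$,
$$\frac{z_j^2}{a_j}\le4\max\Big\{\frac{\lambda_\tau^2a_j}{(1+\beta_j)^2},\ \frac{\lambda_\tau}w\Big\}\le4\max\{\lambda_\tau^2r^{-a/b},\ r\}\le4r.$$
Using also $q_j\le w/(w+\alpha_j)$, the variance is at most a constant times
$$\frac{r^{-\frac1{2b}}}n+v\Big(\frac w{\lambda_\tau}\Big)^{\frac1{2a}}\le\frac{r^{-\frac1{2b}}}n+vr^{-\frac1{2a}}+vw^{\frac1{2a}}r^{-\frac{a+b}{4ab}}.$$
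Each term on the right is at most $r$, because $r$ dominates the corresponding term of $\mathsf T_1$.

**Lower bound.** Let $r=\varepsilon_0\mathsf T(w)$ for a small constant $\varepsilon_0$ to be chosen. The implied constants below do not depend on $\varepsilon_0$. Uniformly in $m$ and $w$, we have $r\to0$ and $nr\to\infty$. Define
$$I=\lfloor(64r)^{-\frac1{2b}}\rfloor,\qquad J=\lfloor(64r)^{-\frac1{2a}}\rfloor,$$
so that $I\to\infty$ and $J>I$ for large $n$. Set
$$\tau_{I-1}=I^{-a}/2,\qquad\tau_I=\tau_J=4\sqrt r,\qquad c_I=-4\sqrt r,$$
with all other coefficients zero. Then $(\tau,c)\in\Theta$.

Call $j\notin\{I-1,I,J\}$ *noisy* if $\xi_j\ge1$ and $\xi'_j\ge1$. This has probability above $1/40$. By (S1), a noisy index contributes at least $p_j^2/n+q_j^2/m$ to the squared error. With probability tending to one, two events hold:

- $|\xi_j|,|\xi'_j|\le\sqrt{nr}$ at the three special indices.
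- Every block $(k,2k]$ with integer $k\ge I/3$ contains at least $k/50$ noisy indices. This follows from Hoeffding's inequality and a union bound over $k$.

Suppose that on these events some tuning has $\|\hat\tau-\tau\|^2\le r$. At each special index the noise term in (S1) is at most $\sqrt r$ in absolute value, so the bias is at most $2\sqrt r$. Therefore
$$z_J\le\tfrac12,\qquad p_I\ge\tfrac12,\qquad z_{I-1}\le4\sqrt r\,I^a.$$
In particular $\lambda_\tau<\infty$. Also $\lambda_\tau>0$, since otherwise $p_j+q_j=1$ for all $j$ and the noisy indices give infinite error.

Since $p_j$ is nonincreasing, $p_j\ge1/2$ for all $j\le I$. The block with $k=\lfloor I/2\rfloor$ gives $r\gtrsim I/n$. Moreover, $\alpha_{I-1}=z_{I-1}/p_{I-1}\le8\sqrt rI^a$. Thus
$$r\gtrsim n^{-\frac{2b}{2b+1}},\qquad\lambda_\tau\lesssim r^{\frac{a+b}{2b}}.\tag{S5}$$
The bound on $z_J$ says that $\alpha_J\le1+x_J$. There are two cases.

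a) If $\beta_J\le1$, then $p_j\ge1/4$ for all $j\le J$. The block with $k=\lfloor J/2\rfloor$ gives $r\gtrsim J/n$, that is, $r\gtrsim n^{-2a/(2a+1)}$.

b) If $\beta_J>1$, then $\alpha_J\le2\min(w,\beta_J)$. Since $a<b$, we have $\alpha_j\le2\beta_j$ for all $j\ge J$. Let $k=\lceil(2w/\lambda_\tau)^{1/(2a)}\rceil$, so that $k\ge J$. On $(k,2k]$ we have $2w\le\alpha_j\lesssim w$ and $\beta_j\ge w$. Hence $p_j\asymp1/w$ and $q_j\asymp1$ there, which gives $r\gtrsim kv$. From $k\ge J$ we get $r\gtrsim v^{2a/(2a+1)}$. From (S5) we get $r\gtrsim vw^{1/(2a)}r^{-(a+b)/(4ab)}$. Together with the first part of (S5), these show that $r\gtrsim\mathsf T_1$.

In either case $r\gtrsim\mathsf T(w)$, which is a contradiction for small $\varepsilon_0$. ∎

**Proof of Corollary 6:** Let $\rho=m/n$, $\nu=b/(4ab+a+b)$ and $r=\max\{m^{-2a/(2a+1)},n^{-2b/(2b+1)}\}$. Then
$$(mn)^{-2a}\le r^{2a+1}r^{2a+a/b}=r^{1/\nu},$$
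with equality when the two terms in $r$ agree. If $1/2\le\theta\le a$, then $v\le2/m$ and $w^2v^{4a}\lesssim(mn)^{-2a}$. Hence $\mathsf T(w)\lesssim r$.

For necessity, choose $m$ so that the two terms in $r$ have the same order. Then both $\rho$ and $n^{-2a/(2a+1)}/r$ grow as positive powers of $n$. If $\theta<1/2$, then $v\ge\rho^{1-2\theta}/m$, and the second term of $\mathsf T_1$ exceeds $r$ by a positive power of $n$. If $\theta>a$, the third term is $\gtrsim\rho^{2(\theta-a)\nu}r$. ∎

## Appendix E. Proof of Theorem 7

**Upper bound.** In model (2), $\|\cdot\|_n=\|\cdot\|_m=\|\cdot\|$, so (C4) holds trivially. Conditions (C1)–(C3) follow as in Corollary 4 with $h=0$, giving the rate $(s_\tau+w^2s_c)v\log D$. Taking $\Lambda_c=0$ instead gives soft thresholding of $y$, which has rate $s_\tau\log D/n$ at threshold $2\sqrt{\log D/n}$.

**Lower bound.** Let $\kappa^2=\varepsilon\log D/106$ and $M=\kappa(n^{-1/2}+wm^{-1/2})$, so that $M^2\ge\kappa^2w^2v$. Choose three disjoint groups of coordinates:

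- Group 1 has $s_c$ coordinates with $\tau_j=M$ and $c_j=-M$.
- Group 2 has $\lfloor s_\tau/3\rfloor$ coordinates with $\tau_j=M/(1+w)$ and $c_j=0$.
- Group 3 has $\lfloor s_\tau/3\rfloor$ coordinates with $\tau_j=\kappa/\sqrt n$ and $c_j=0$.

All other coordinates are null, with $\tau_j=c_j=0$.

Call a coordinate *quiet* if $|\xi_j|,|\xi'_j|\le\kappa$. By Markov's inequality, at least half of each group is quiet with probability tending to one.

Call a null coordinate *loud* if $\xi_j\in[8\kappa,9\kappa]$ and $\xi'_j\in[4\kappa,5\kappa]$. For $\kappa\ge1$, this has probability at least $e^{-53\kappa^2}/(2\pi)=D^{-\varepsilon/2}/(2\pi)$. There are at least $D/2$ null coordinates for large $D$. By Chebyshev's inequality, at least $D^{1-\varepsilon}$ of them are loud with probability tending to one.

We work on these events, which do not involve the penalties. The objective is a sum over coordinates of
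$$F(t,g)=\tfrac12(y-t)^2+\tfrac w2(y'-t-g)^2+P_\tau(|t|)+P_c(|g|).$$
Each $F$ is continuous and coercive, and any choice of a local minimizer in each coordinate gives a local minimizer of the sum. Let $\lambda_\tau=P'_\tau(0)$ and $\lambda_c=P'_c(0)$, which are the Lipschitz constants of the penalties.

Let $g_0$ minimize $F(0,\cdot)$. Comparison with $g=0$ and the first-order condition give $w|y'-g_0|\le\min(w|y'|,\lambda_c)$. Moreover,
$$F(t,g)-F(0,g)\ge P_\tau(|t|)-|t|(|y|+w|y'-g|).$$
It follows that $(0,g_0)$ is a local minimizer whenever
$$|y|+\min(w|y'|,\lambda_c)<\lambda_\tau.\tag{S6}$$

a) Suppose that $\lambda_\tau>2M$. Quiet coordinates of Groups 1 and 2 satisfy $|y|+w|y'|\le2M$, so (S6) holds. Taking $t=0$ in all of them gives squared error
$$\gtrsim M^2(s_c+s_\tau/w^2)\ge\kappa^2(s_\tau+w^2s_c)v.$$

b) Suppose that $\lambda_\tau>\lambda_c+2\kappa/\sqrt n$. Quiet coordinates of Group 3 satisfy $|y|\le2\kappa/\sqrt n$, so (S6) holds. This gives squared error $\gtrsim\kappa^2s_\tau/n$.

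c) Suppose that neither inequality holds. In a loud coordinate, $y+wy'\ge4M$ and $y-y'\ge3\kappa/\sqrt n$. Let $(t,g)$ minimize $F$ over the half-plane $g\le0$. Optimality in $t$ shows that $\zeta=(y-t)+w(y'-t-g)$ satisfies $|\zeta|\le\lambda_\tau\le2M$. Hence
$$(1+w)t=y+wy'-wg-\zeta\ge2M,$$
and so $t\ge M/w\ge\kappa/\sqrt m$.

If $g<0$, this point is an unconstrained local minimizer. If $g=0$, then
$$w(y'-t)=\frac w{1+w}(\zeta-y+y')\le\frac w{1+w}\Big(\lambda_c-\frac\kappa{\sqrt n}\Big)<\lambda_c.$$
Thus $\partial F/\partial g>0$ at all nearby points with $g>0$, and $(t,0)$ is again an unconstrained local minimizer. The loud coordinates contribute squared error at least $D^{1-\varepsilon}\kappa^2/m\ge\kappa^2s_\tau/n$.

In all three cases the squared error is $\gtrsim\mathsf S(w)$. ∎
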